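# Deterministic Sparse Fourier Transform over $\mathbb F_2^d$ in $k\,\mathrm{polylog}\,n$ Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the deterministic Sparse Fourier Transform over $\mathbb F_2^d$, that is, the sparse Walsh–Hadamard transform of length $n=2^d$. Cheraghchi and Indyk obtained the $\ell_1/\ell_1$ guarantee with $k^{1+\alpha}(\log n)^{O(1/\alpha)}$ samples and time, and left open whether the dependence on the sparsity $k$ can be linear. We show that it can.

1. We achieve the $\ell_1/\ell_1$ guarantee with $k\,\mathrm{polylog}\,n$ samples and time, including the time needed to choose the samples.
2. We achieve the stronger $\ell_2/\ell_1$ guarantee from an explicit set of $k\,\mathrm{polylog}\,n$ samples, in time $k^{3/2}\,\mathrm{polylog}\,n$.
3. For every $\kappa\le d$ we construct $\mathrm{poly}(d)$ linear maps $\mathbb F_2^d\to\mathbb F_2^\kappa$ such that every set of size $2^\kappa$ has an image of size at least $2^\kappa/\mathrm{poly}(d)$ under one of them. The first two results follow from this one.

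Both sample bounds are optimal up to a factor $\mathrm{polylog}\,n$, for every $k$.

## 1 Introduction

In the Sparse Fourier Transform problem one reads a few entries of $x\in\mathbb C^n$ and must approximate the spectrum $\hat x$ almost as well as its $k$ largest coefficients do. With randomness, $k\,\mathrm{polylog}\,n$ samples and time suffice [HIKP12, CI17]. A random set of $k\,\mathrm{polylog}\,n$ samples even works for all signals at once [CT06, HR16], but no efficient way to certify such a set is known.

Deterministic algorithms have been more expensive. Over $\mathbb Z_n$, those of Iwen [Iwe10], Merhi et al. [MZIC19] and Li and Nakos [LN20] are quadratic in $k$. This is unavoidable for the $\ell_\infty/\ell_1$ guarantee of [LN20], but not for the following two guarantees. Here $\hat x_{-k}$ denotes $\hat x$ with its $k$ largest entries set to zero.

**Definition 1.1.** An output $z$ satisfies the *$\ell_1/\ell_1$ guarantee* if $\|\hat x-z\|_1\le(1+\epsilon)\|\hat x_{-k}\|_1$. It satisfies the *$\ell_2/\ell_1$ guarantee* if $\|\hat x-z\|_2\le\|\hat x_{-k}\|_1/\sqrt k$.

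For both, the lower bound is $\Omega(k\log(n/k))$ measurements [FPRU10]. Li and Nakos ask for the best bounds in each version of the deterministic problem. They also connect subquadratic $\ell_2/\ell_1$ schemes to explicit matrices with the restricted isometry property (RIP), which remain hard to construct (see [KM26] for recent progress). The sharp form of their question is the following.

**Question 1.2.** Can a deterministic Sparse Fourier Transform match the randomized ones up to a factor $\mathrm{polylog}\,n$?

**Previous work over $\mathbb F_2^d$.** Cheraghchi and Indyk [CI17] observed that the spectrum can be hashed by any *linear* map at a cost of one sample per bucket. Using a linear version of the condenser of [GUV09], they obtained time $k^{1+\alpha}(\log n)^{O(1/\alpha)}$. They noted that better linear lossless condensers would give $k\,\mathrm{polylog}\,n$.

In the known explicit lossless condensers and strong extractors, however, $\mathrm{poly}(d)$ hash functions always come with a superpolynomial loss in the number of buckets or in their load [RRV02, GUV09, DKSS13]. The dispersers of Ta-Shma, Umans and Zuckerman [TUZ07] avoid this loss. But they use extracted bits as seeds, so they are not linear and do not yield Fourier measurements.

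**Our contribution.** We answer Question 1.2 positively over $\mathbb F_2^d$: in samples and time for $\ell_1/\ell_1$, and in samples for $\ell_2/\ell_1$. Neither a lossless condenser nor an RIP matrix is needed. It is enough that every set has *one* reasonably good hash function in the family, and we construct linear families with this property and only polynomial losses.

The exponent of $\log n$ in our bounds is an absolute constant, but a very large one. Our proof does not cover $\mathbb Z_n$.

## 2 Technical Results

### 2.1 Preliminaries

Vectors in $\mathbb C^n$ are indexed by $\mathbb F_2^d$, and $\hat x_f=n^{-1/2}\sum_t(-1)^{\langle f,t\rangle}x_t$. We write $v_S$ for the restriction of $v$ to $S$, and
$$\sigma_r(v)=\max_{|S|\le r}\|v_S\|_1 .$$
Arithmetic operations on complex numbers and comparisons of their moduli have unit cost. Logarithms and Shannon entropies $H(\cdot)$ are in base 2. We put $a_+=\max(a,0)$ and $a_-=\max(-a,0)$.

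### 2.2 Our results

| | Group | Samples | Run-time | Guarantee | Explicit |
|---|---|---|---|---|---|
| [HR16] | $\mathbb Z_n$, $\mathbb F_2^d$ | $k\log^2k\log n$ | $\mathrm{poly}(n)$ | $\ell_2/\ell_1$ | No |
| [LN20] | $\mathbb Z_n$ | $k^2\log^2n$ | $k^2\log^3n$ | $\ell_\infty/\ell_1$ | Yes |
| [CI17] | $\mathbb F_2^d$ | $k^{1+\alpha}\log^{O(1/\alpha)}n$ | $k^{1+\alpha}\log^{O(1/\alpha)}n$ | $\ell_1/\ell_1$, constant factor | Yes |
| Theorem 2.1 | $\mathbb F_2^d$ | $k\log^{O(1)}n$ | $k\log^{O(1)}n$ | $\ell_1/\ell_1$ | Yes |
| Theorem 2.2 | $\mathbb F_2^d$ | $k\log^{O(1)}n$ | $k^{3/2}\log^{O(1)}n$ | $\ell_2/\ell_1$ | Yes |

**Theorem 2.1** (Deterministic SFT in nearly linear time, Section 5). *Let $1\le k\le n$ and $0<\epsilon\le1$. One can construct a set $S\subseteq\mathbb F_2^d$ of size $k\,\mathrm{poly}(d/\epsilon)$, in time $k\,\mathrm{poly}(d/\epsilon)$, with the following property. For every $x\in\mathbb C^n$ and integer $T\ge1$, a deterministic algorithm that reads only $x_S$ finds in time $Tk\,\mathrm{poly}(d/\epsilon)$ a $k$-sparse $z$ with*
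$$\|\hat x-z\|_1\le(1+\epsilon)\|\hat x_{-k}\|_1+2^{-T}\|\hat x\|_1 .$$

**Theorem 2.2** (Explicit samples for $\ell_2/\ell_1$, Section 5). *Let $1\le k\le n$. One can construct a set $S$ of size $k\,\mathrm{poly}(d)$, in time $k\,\mathrm{poly}(d)$, with the following property. For every $x$ and $T\ge1$, a deterministic algorithm that reads only $x_S$ finds in time $(Tk+k^{3/2})\,\mathrm{poly}(d)$ a $2k$-sparse $z$ with*
$$\|\hat x-z\|_2\le\big(\|\hat x_{-k}\|_1+2^{-T}\|\hat x\|_1\big)/\sqrt k .$$

**Remark 2.3.** Under the usual assumption $\|\hat x\|_1\le n^{O(1)}\|\hat x_{-k}\|_1$, the choice $T=O(\log n)$ makes the additive terms negligible. The table uses this convention.

The set $S$ does not depend on $T$. Letting $T\to\infty$ in Theorem 2.2 therefore gives an explicit uncertainty principle: if $x_S=0$, then $\|\hat x\|_2\le\|\hat x\|_1/\sqrt k$.

**Theorem 2.4** (Linear hashing with polynomial loss, Section 6). *There is an integer $P=\mathrm{poly}(d)$ such that for every $B=2^\kappa\le n$ one can construct, in time $\mathrm{poly}(d)$, a family $\mathcal H_B$ of at most $P$ linear maps $\mathbb F_2^d\to\mathbb F_2^\kappa$ satisfying*
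$$\max_{h\in\mathcal H_B}|h(A)|\ge\min(|A|,B)/P\qquad\text{for all }A\subseteq\mathbb F_2^d .$$

## 3 Overview

**Sparse Fourier Transform algorithms.** Each bucket of each $h\in\mathcal H_B$ is subdivided by a Reed–Solomon hash. This gives an $\ell_\infty/\ell_1$ scheme inside the bucket, of the kind studied in [NNW14, LN20]. Similar two-level and multi-scale sketches appear in [GSTV07, Ind08], and we locate frequencies by bit tests as in [CI17].

Most members of $\mathcal H_B$ may be useless for a given signal, so we cannot take medians over them. Instead, every bucket nominates a few frequencies. Once the list of nominees is known, the decoder *computes* which hash function to use for each of them.

**Choosing the hash functions.** Let $A\subseteq\mathbb F_2^{2m}$ have size $2^m$. We want a change of basis after which the first $m$ coordinates carry nearly all the entropy of $A$. We treat this as a sorting problem, and borrow from the sorting network of [AKS83] the idea of repairing the errors of an approximate step while later steps proceed.

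The basic step acts on a window of coordinates, uses a seed of constant length, and pushes entropy to the left. Such constant-seed condensers go back to [BKSSW10, Raz05]. Li and Zhong [LZ24] built linear ones from dimension expanders and the polynomial Freiman–Ruzsa theorem. Lemma 4.4 adapts their argument to an entropy inequality that holds at all densities with constant additive error.

A constant number of steps sorts a window around the midpoint up to a small relative error. We then halve the window and repeat. The errors left outside must be carried inward, and carrying them separately at each scale would cost $\Theta(\log^2m)$ seed bits. However, an invertible map inside one window does not change the entropies relevant to a disjoint window. Hence *all outer scales can run simultaneously on the same seed*. A weighted potential shows that they keep pace with the shrinking window, so $O(\log m)$ seed bits suffice.

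## 4 Technical Toolkit

### 4.1 Hashing the spectrum

For a linear map $\ell:\mathbb F_2^d\to\mathbb F_2^r$ and $t\in\mathbb F_2^d$, define the bucket values of a vector $v$ by
$$Y_{\ell,t}(b)=\sum_{f:\ell(f)=b}(-1)^{\langle t,f\rangle}v_f .$$

**Lemma 4.1** (cf. [CI17]). *For $v=\hat x-z$, all the values $Y_{\ell,t}(b)$ can be computed from $2^r$ samples in time $(2^r+\|z\|_0)\,\mathrm{poly}(d+r)$. The sample positions depend only on $\ell$ and $t$.*

*Proof.* The contribution of $\hat x$ is $\sqrt n\,2^{-r}\sum_\xi(-1)^{\langle\xi,b\rangle}x_{t+\ell^{\top}\xi}$, which is one fast transform of length $2^r$. The contribution of $z$ is subtracted entry by entry. ∎

For $q$ a power of two and $y\in\mathbb F_q$, let $\mathrm{RS}_y(f)=\sum_{i<d}f_iy^i$. This map is $\mathbb F_2$-linear, and two distinct frequencies collide for fewer than $d$ values of $y$.

### 4.2 An entropy inequality

We use the following published results.

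**Theorem 4.2** (Dimension expanders [BY13], via [DS11]). *There are constants $r$ and $\alpha>0$ such that, for all large $w$, one can construct in time $\mathrm{poly}(w)$ linear maps $E_1,\dots,E_r$ on $\mathbb F_2^w$ with $\dim(W+\sum_iE_iW)\ge(1+\alpha)\dim W$ for every subspace $W$ of dimension at most $w/2$.*

**Theorem 4.3.** *Let $X,Y\subseteq\mathbb F_2^w$ be nonempty and let $K\ge2$.*

*(a) (Balog–Szemerédi–Gowers [TV06, Theorem 2.29].) Suppose $G\subseteq X\times Y$ has $|G|\ge|X||Y|/K$ and $|\{a+b:(a,b)\in G\}|\le K\sqrt{|X||Y|}$. Then some $X'\subseteq X$ and $Y'\subseteq Y$ of relative size at least $K^{-O(1)}$ satisfy $|X'+Y'|\le K^{O(1)}\sqrt{|X||Y|}$.*

*(b) (Polynomial Freiman–Ruzsa [GGMT25].) If $|X+X|\le K|X|$, then $X$ is covered by $2K^{12}$ cosets of a subspace of size at most $|X|$.*

Put $\phi(a)=\min(a,2w-a)$. The next lemma is proved in Appendix A.

**Lemma 4.4.** *There are constants $0<c<1/2$ and $C$, and a fixed finite set of seeds, such that the following holds for all large $w$. One can construct in time $\mathrm{poly}(w)$ an invertible linear map $R_y$ on $\mathbb F_2^{2w}$ for each seed $y$. If $\pi_y$ denotes the first $w$ coordinates of $R_y$, then every random variable $Z$ on $\mathbb F_2^{2w}$ satisfies*
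$$\mathbb E_y\,H(\pi_yZ)\ge\tfrac12H(Z)+c\,\mathbb E\,\phi(\iota(Z))-C,\qquad\text{where }\iota(z)=-\log\Pr[Z=z].$$

## 5 Sublinear-Time Algorithms

In this section we assume Theorem 2.4 and set $\rho=P(d+1)$.

**Lemma 5.1.** *For an integer $j\ge1$, every set of size at most $jB$ can be partitioned into at most $j\rho$ parts, on each of which some $h\in\mathcal H_B$ is injective. This takes time $B\,\mathrm{poly}(jd)$.*

*Proof.* Repeatedly choose the $h$ with the largest image on the remaining set, and remove one element from each occupied bucket. While at least $B$ elements remain, a round removes at least $B/P$ of them, so there are at most $jP$ such rounds. Every later round removes at least a $1/P$ fraction, and $B(1-1/P)^{Pd}<1$. ∎

### 5.1 Refining an estimate

The procedure $\mathrm{Refine}(z,B,M,\gamma)$ takes an integer $M\ge1$ and $0<\gamma<1$, and works on the residual $v=\hat x-z$. Let $q$ be the least power of two with $q\ge2d\rho PM/\gamma$.

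1. For every $h\in\mathcal H_B$ and $y\in\mathbb F_q$, put $\ell=(h,\mathrm{RS}_y)$. Compute $Y_{\ell,t}$ for $t=0$ and for the standard basis vectors $t=e_i$.
2. For each bucket $b$ of $\ell$, form $f$ by setting $f_i=0$ exactly when $|Y_{\ell,0}(b)+Y_{\ell,e_i}(b)|>|Y_{\ell,0}(b)-Y_{\ell,e_i}(b)|$. If $\ell(f)=b$, record a vote for $(h,f)$.
3. Call $f$ a *candidate* for $h$ if $(h,f)$ has more than $q/2$ votes. For any frequency $f$, let $\mathrm{est}_h(f)$ be the average of $Y_{\ell,0}(\ell(f))$ over $y$.
4. From each bucket of each $h$, take the $M$ candidates with the largest $|\mathrm{est}_h|$, or all of them if there are fewer. Let $\Lambda$ be the union.
5. Partition $\Lambda$ by Lemma 5.1. For $f$ in a part on which $h$ is injective, add $\mathrm{est}_h(f)$ to $z_f$.

**Lemma 5.2.** *The procedure reads a fixed set of $B\gamma^{-2}\mathrm{poly}(dM)$ samples and takes time $(B\gamma^{-2}+\|z\|_0\gamma^{-1})\,\mathrm{poly}(dM\log(2/\gamma))$. The new residual $v'$ equals $v$ outside $\Lambda$, and*
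$$\|v'_\Lambda\|_1\le\gamma\|v\|_1,\qquad\sigma_B(v')\le2\gamma\|v\|_1+\frac\rho M\,\sigma_{BM}(v).$$

*Proof.* There are at most $Pq$ maps $\ell$, each with $Bq$ buckets. A bucket of $h$ receives at most $q^2$ votes, so it has at most $2q$ candidates. Each estimate costs $q$ lookups. The resource bounds now follow from Lemmas 4.1 and 5.1.

Fix $h$ and $f$, and let $Q=h^{-1}(h(f))$. On average over $y$, the other frequencies in the $\ell$-bucket of $f$ have total mass at most $(d/q)\|v_Q\|_1$. Hence
$$|\mathrm{est}_h(f)-v_f|\le(d/q)\|v_Q\|_1 .\tag{1}$$
Since $|\Lambda|\le PMB$, Step 5 uses at most $\rho PM$ parts. Within a part the buckets $Q$ are disjoint. Summing (1) gives $\|v'_\Lambda\|_1\le\rho PM(d/q)\|v\|_1\le\gamma\|v\|_1$.

Step 2 returns $f$ whenever $|v_f|$ exceeds the remaining mass of its $\ell$-bucket. By Markov's inequality, $f$ is therefore a candidate if $|v_f|>2(d/q)\|v_Q\|_1$. If $f$ is a candidate but $f\notin\Lambda$, then $M$ other elements of $Q$ have estimates at least as large in modulus. Using (1), in either case every $f\notin\Lambda$ satisfies
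$$|v_f|\le2(d/q)\|v_Q\|_1+\sigma_M(v_Q)/M .\tag{2}$$
Now take any set of at most $B$ frequencies outside $\Lambda$, and split it into at most $\rho$ parts by Lemma 5.1. By (2), each part has mass at most $2(d/q)\|v\|_1+\sigma_{BM}(v)/M$. Summing over the parts and adding $\|v'_\Lambda\|_1$ proves the last inequality. ∎

### 5.2 Proof of Theorem 2.1

If $2k>n$, compute the full transform. Otherwise let $B$ be the least power of two with $B\ge2k$, and put $\gamma=\epsilon/12$ and $M=\lceil\rho/\gamma\rceil$. Starting from $z=0$, repeat $T$ times: call Refine, then keep the $k$ largest entries.

Consider one iteration. Let $v$ be the old residual, $z'$ the output of Refine, and $v'=\hat x-z'$. Lemma 5.2 gives $\sigma_{2k}(v')\le(\epsilon/4)\|v\|_1$.

Let $I$ and $I'$ index the $k$ largest entries of $\hat x$ and $z'$ respectively. Since $\|z'_{I\setminus I'}\|_1\le\|z'_{I'\setminus I}\|_1$,
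$$\begin{aligned}\|\hat x-z'_{I'}\|_1&=\|v'_{I'}\|_1+\|\hat x_{-k}\|_1+\|\hat x_{I\setminus I'}\|_1-\|\hat x_{I'\setminus I}\|_1\\&\le\|\hat x_{-k}\|_1+2\sigma_{2k}(v')\ \le\ \|\hat x_{-k}\|_1+\tfrac\epsilon2\|v\|_1 .\end{aligned}$$
Iterating, and using $1/(1-\epsilon/2)\le1+\epsilon$, proves the theorem. All iterations use the same samples. ∎

### 5.3 Proof of Theorem 2.2

Let $M$ be the least power of two with $M\ge4\rho^2$. Let $K=M^r$ be the least power of $M$ with $K\ge256(d+2)\sqrt M\,k$. If $K>n$, compute the full transform and go to the last paragraph. Otherwise $r\le d$.

Run Theorem 2.1 with $\epsilon=1$. The residual has $\ell_1$ norm $\tau\le2\|\hat x_{-k}\|_1+2^{-T}\|\hat x\|_1$. Then, for $B=M^{r-1},\dots,M,1$, call Refine with $\gamma_B=\frac1{16}\sqrt{B/K}$. Each call uses $K\,\mathrm{poly}(d)$ samples and $K^{3/2}\mathrm{poly}(d)$ time, because $\|z\|_0\le K\,\mathrm{poly}(d)$ throughout.

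A call multiplies $\|v\|_1$ by at most $1+\gamma_B$, so $\|v\|_1\le2\tau$ at all times. We claim that $\sigma_B(v)\le\tau\sqrt{B/K}$ just after the call with parameter $B$. Initially this bound holds for $B=K$. Inductively, Lemma 5.2 gives
$$\sigma_B(v')\le\Big(\tfrac14+\tfrac\rho{\sqrt M}\Big)\tau\sqrt{B/K}\le\tau\sqrt{B/K}.$$
Later calls increase $\sigma_B$ by at most $2\tau\sum_{B'<B}\gamma_{B'}$. So the final residual satisfies $\sigma_B(v)\le2\tau\sqrt{B/K}$ for all $B=1,M,\dots,K$.

Sort its entries by modulus. Those with rank in $(B,BM]$ contribute at most $\sigma_{BM}\sigma_B/B\le4\sqrt M\tau^2/K$ to $\|v\|_2^2$. The largest entry contributes at most $4\tau^2/K$, and so do all entries of rank above $K$ together. Thus
$$\|v\|_2^2\le4(r+2)\sqrt M\,\tau^2/K\le\tau^2/(64k).$$

Finally, keep the $2k$ largest entries of $z$. The resulting error is at most $2\|v\|_2+\|\hat x_{-2k}\|_2$. Every vector $a$ satisfies
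$$\|a_{-k}\|_2^2\le\sigma_k(a)\big(\|a\|_1-\sigma_k(a)\big)/k\le\|a\|_1^2/(4k).$$
Taking $a=\hat x_{-k}$ bounds the error by $(\tau/4+\|\hat x_{-k}\|_1/2)/\sqrt k$, as required. ∎

## 6 Choosing the Hash Functions

The main step towards Theorem 2.4 confines the problem to a polynomially shorter window.

**Proposition 6.1.** *For every large $m=2^J$ there is a power of two $m'\le m^{31/32}$, and one can construct in time $\mathrm{poly}(m)$ a family of invertible linear maps on $\mathbb F_2^{2m}$, with the following property. Let $A\subseteq\mathbb F_2^{2m}$ with $2^{m-1}\le|A|\le2^m$. Then the image of $A$ under some map of the family has a subset $A'$ of size at least $|A|/m^{O(1)}$ such that*

- *the elements of $A'$ are determined by their first $m+m'$ coordinates;*
- *at most $2^{m'}$ elements of $A'$ share any value of the first $m-m'$ coordinates.*

Throughout the proof $J$ is sufficiently large. Every window will have length at least $m^{1/2}$, so Lemma 4.4 applies to it.

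### 6.1 Profiles and moves

We follow a set $A$ as it is transformed linearly and, in the analysis only, replaced by subsets. Write $|A|=2^{m-\lambda}$, so that $\lambda\ge0$.

For an integer $t\in[-m,m]$, the *$t$-class* of $f\in A$ consists of the elements of $A$ that agree with $f$ on the first $m+t$ coordinates. Let $u_f(t)$ be the logarithm of its size. Let $U(t)$ be the maximum and $u(t)$ the mean of $u_f(t)$ over $f\in A$. Thus $u(t)$ is the entropy of a uniform element of $A$ given those coordinates.

The numbers $u_f(t)$ are nonnegative and non-increasing in $t$, and they cannot increase when $A$ shrinks. Both $U(t)+t$ and $u(t)+t$ are non-decreasing.

Put $g_f(t)=u_f(t)+t+\lambda$. There are at most $2^{m+t}$ classes, so $\Pr_f[g_f(t)\le-a]\le2^{-a}$. Consequently
$$\mathbb E_f\,g_f(t)_-\le2 .\tag{3}$$
Define the *defect* by $e(t)=u(t)$ for $t>0$ and $e(t)=\mathbb E_fg_f(t)$ for $t<0$. On each side of $0$ it is non-increasing in $|t|$. Moreover $e(\pm m)=0$ and $0\le e(t)\le U(0)+\lambda$.

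A *move* at $t$ of radius $w$ applies $R_y$ to coordinates $m+t-w+1,\dots,m+t+w$. Since $R_y$ is invertible, **a move preserves all $t'$-classes with $t'\notin(t-w,t+w)$.**

Let $p=\frac12-c$ and $\theta=p/(1-p)<1$, and define
$$\Gamma_w(a,b)=\max\{pa+(1-p)b,\ \ (1-p)a+pb-2cw\}.$$
The first expression minus the second equals $2c(w-a+b)$. Primes denote quantities after a move.

**Lemma 6.2.** *For a move with a uniform seed $y$:*

*(i) $\mathbb E_yu'(t)\le\Gamma_w(U(t-w),U(t+w))+C$.*

*(ii) Suppose $|t|>w$ and $U(0)+\lambda\le w$. Let $t_{\rm in}$ and $t_{\rm out}$ be the endpoints $t\pm w$ nearer to and farther from $0$. Then*
$$\mathbb E_ye'(t)\le p\,e(t_{\rm in})+(1-p)\,e(t_{\rm out})+C+2.$$

*Proof.* Apply Lemma 4.4 to the window of a uniform $f\in A$, conditioned on its $(t-w)$-class. Here $\iota=u_f(t-w)-u_f(t+w)$. Averaging over the classes gives
$$\mathbb E_yu'(t)\le\mathbb E_f\,\Gamma_w\big(u_f(t-w),u_f(t+w)\big)+C .$$
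Part (i) follows because $\Gamma_w$ is monotone.

For (ii) with $t>0$, we have $u_f(t-w)\le U(0)\le w$. So the first expression in $\Gamma_w$ is the larger one, which gives the claim.

For $t<0$, the second expression plus $t+\lambda$ equals $(1-p)g_f(t-w)+p\,g_f(t+w)$. The first expression exceeds the second by $2c\,(g_f(t+w)-g_f(t-w)-w)$. This is at most $g_f(t-w)_-$, because $g_f(t+w)\le U(0)+\lambda\le w$. Now use (3). ∎

Given grid points $t_0,\dots,t_r$ at spacing $w$, a *sweep* performs moves of radius $w$ at $t_1,\dots,t_{r-1}$ in this order, each with a new seed. The following lemma controls repeated sweeps.

**Lemma 6.3.** *Let $E,\beta\ge0$, and let $\xi_0,\dots,\xi_r\le E$ with $\xi_0,\xi_r\le0$. Suppose that a sweep successively replaces each $\xi_i$, $0<i<r$, by a number at most*
$$\max\{p\xi_{i-1}+(1-p)\xi_{i+1},\ (1-p)\xi_{i-1}+p\xi_{i+1}\}+\beta,$$
*without increasing the others. After $T$ sweeps, all $\xi_i\le(1-p^r)^TE+r\beta/p^r$.*

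*Proof.* The updated neighbour $\xi_{i-1}$ has weight at least $p$. By induction on $i$, one sweep gives $\xi_i\le(1-p^i)E+i\beta$. Hence $E$ can be replaced by $(1-p^r)E+r\beta$. Iterate. ∎

### 6.2 The central window

**Lemma 6.4.** *Fix $0<\zeta<1$. For all large $s$ there is a schedule of $O_\zeta(1)$ moves inside $[-2^s,2^s]$ with the following property. Suppose $U(2^s)\le\zeta2^s$ and $U(-2^s)\le(1+\zeta)2^s$. Then for some choice of seeds, some subset of relative size $\Omega_\zeta(1)$ has $U(0)\le2\zeta2^s$.*

*Proof.* Let $K=p/(1-\theta)$ and $\psi_i=i_-+K\theta^{|i|}$. Then
$$\Gamma_1(\psi_{i-1},\psi_{i+1})=\psi_i\qquad\text{for all integers }i .\tag{4}$$
To see this, note that $K(1-\theta^2)=\theta<1$. So the first expression in $\Gamma_1$ is the larger for $i\ge1$, and the second is the larger for $i\le-1$. In both cases (4) follows from $p+(1-p)\theta^2=\theta$. For $i=0$, both expressions equal $p+K\theta=K$.

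Choose a power of two $r\ge3K/\zeta$, and put $w=2^s/r$ and $\beta=\zeta2^sp^{2r}/(6r)$. For large $s$ we have $C\le\beta/2$. We sweep the grid $iw$, $|i|\le r$.

Consider the move at $t=iw$, and let $\mu\le2^{s+1}+C$ be the bound in Lemma 6.2(i). Choose a seed with $u'(t)\le\mu$. By Markov's inequality, the elements with $u'_f(t)\le\mu+\beta/2$ form a fraction at least $\beta/(2\mu+\beta)=\Omega_\zeta(1)$. Keep only these. Then
$$U'(t)\le\Gamma_w(U(t-w),U(t+w))+\beta,$$
and $U$ does not increase at the other grid points.

By (4), Lemma 6.3 applies to $\xi_i=U(iw)-\zeta2^s-w\psi_i$, with $2r$ cells and $E=2^{s+1}$. After a constant number of sweeps, $\xi_0\le\frac23\zeta2^s$. Since $w\psi_0\le\frac13\zeta2^s$, the lemma follows. ∎

### 6.3 The outer scales

Fix $\eta=2^{-64}$ and a power of two $R$ with $\theta^R\le\eta/2$. In this subsection seeds are random and no elements are discarded. Put
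$$a_j=e(2^j)+e(-2^j).$$

To *process level $j$*, divide each of $[2^{j-1},2^{j+1}]$ and $[-2^{j+1},-2^{j-1}]$ into $3R$ equal cells. Sweep both grids outward $T_0$ times, where the constant $T_0$ satisfies $(1-p^{3R})^{T_0}\le\eta/2$.

**Lemma 6.5.** *If $U(0)+\lambda\le2^{j-1}/R$, then processing level $j$ gives*
$$\mathbb E\,a'_j\le(1-\eta)a_{j+1}+\eta\,a_{j-1}+C_1$$
*for an absolute constant $C_1$.*

*Proof.* Consider one side. Let $e_0\ge\dots\ge e_{3R}$ be the initial defects on its grid, and put $\Delta=e_0-e_{3R}$. The sequence $F_i=e_{3R}+\theta^i\Delta$ satisfies $F_i=pF_{i-1}+(1-p)F_{i+1}$.

By Lemma 6.2(ii), Lemma 6.3 applies to the expected defects minus $F_i$, with $E=\Delta$ and $\beta=C+2$. The point $\pm2^j$ has index $R$. Its final expected defect is therefore at most $e_{3R}+\eta\Delta+O(1)$. Add the two sides. ∎

A *round above $b$* has two layers. The first processes levels $b+1,b+3,\dots$, and the second processes levels $b+2,b+4,\dots$, in both cases only those below $J$. **All intervals in a layer use the same sequence of seeds**, so a round uses $O(1)$ seeds.

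The intervals of a layer have disjoint interiors. The classes at the points of one interval therefore evolve exactly as if that interval were processed alone, and Lemma 6.5 applies to each. Rounds do not change $U(0)$, $\lambda$, $a_b$ or $a_J=0$.

**Lemma 6.6.** *Suppose $U(0)+\lambda\le2^b/R$ and $8\le\omega\le2^{32}$. Define*
$$\Psi=\sum_{j=b+1}^J\omega^{j-b}\,\tilde a_j,\qquad\tilde a_j=\big(\mathbb E\,a_j-2C_1(J-j)\big)_+ ,$$
*with expectations over the seeds, and let $\Psi_0$ be its initial value. After $T$ rounds above $b$, we have $\Psi\le2^{-T}\Psi_0+a_b$.*

*Proof.* Since $2C_1(1-2\eta)\ge C_1$, Lemma 6.5 gives $\tilde a'_j\le\tilde a_{j+1}+\eta\tilde a_{j-1}$. Split $\Psi=\Psi^{(1)}+\Psi^{(2)}$ according to the layers. Because $\eta\omega\le1/\omega$, the first layer makes $\Psi^{(1)}$ at most $(2/\omega)(\Psi^{(2)}+a_b)$. The second layer makes $\Psi^{(2)}$ at most $2/\omega$ times the new $\Psi^{(1)}$. So one round gives $\Psi'\le(\Psi+a_b)/2$. ∎

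### 6.4 Putting the pieces together

*Proof of Proposition 6.1.* Let $\zeta=1/(12R)$ and $s_0=\lceil15J/16\rceil$. The schedule does not depend on $A$:

- For $s=J,J-1,\dots,s_0+1$, run the schedule of Lemma 6.4 at scale $s$, then 17 rounds above $s-2$.
- Run the schedule of Lemma 6.4 at scale $s_0$, then $33J$ rounds above $s_0-2$.

This uses $O(J)$ seeds. The family consists of the $m^{O(1)}$ maps given by all choices of seeds.

Define
$$\delta_f(j)=u_f(2^j)+\big(u_f(-2^j)-2^j\big)_+,\qquad\Phi_s(f)=\sum_{j=s}^J256^{\,j-s}\delta_f(j).$$
These quantities cannot increase when $A$ shrinks. By the definitions and (3),
$$a_j-\lambda\le\mathbb E_f\delta_f(j)\le a_j+2 .\tag{5}$$
We choose seeds and subsets so that, at the start of stage $s$,
$$\Phi_s(f)\le\zeta2^s\qquad\text{for every }f\in A .\tag{6}$$
Each stage will keep a constant fraction of $A$, so $\lambda=O(J)$ throughout. Initially $\Phi_J=0$.

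*One stage.* Assume (6) and put $b=s-2$. Lemma 6.4 applies and preserves (6). After it,
$$U(0)+\lambda\le3\zeta2^s=2^b/R .$$
So Lemma 6.6 applies, and $a_j\le6\zeta2^s$ for every $j$.

Suppose $s>s_0$, and take $\omega=256$. Note that $J\omega^{J-b}\le J2^{J/2+16}=o(2^s)$. By (5) and (6),
$$\Psi_0\le6\omega\zeta2^s+\omega^2\zeta2^s+o(2^s)\le2^{17}\zeta2^s .$$
After 17 rounds, $\Psi\le7\zeta2^s$. Using (5) again, the mean of $\Phi_{s-1}(f)$ over the seeds and $f$ is at most
$$\Psi/\omega+O(J\omega^{J-b})\le\zeta2^s/4 .$$
Fix seeds for which the mean over $f$ obeys this bound. At least half of the elements then have $\Phi_{s-1}(f)\le\zeta2^{s-1}$. Keeping these establishes (6) for $s-1$.

*The last stage.* For $s=s_0$, take $\omega=2^{32}$. All $a_j\le2^{J-1}$, so $\Psi_0\le2^{33J}$. After $33J$ rounds, $\Psi\le2^J$.

Let $j=b+\lceil J/32\rceil\le31J/32$ and $m'=2^j$. Then $\omega^{j-b}\ge2^J$, so $\tilde a_j\le1$ and $\mathbb E\,a_j=O(J)$. By (5) and Markov's inequality, for some seeds at least half of the elements have $\delta_f(j)=O(J)$. Keep these.

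Now every $m'$-class has size at most $m^{O(1)}$, and every $(-m')$-class has size at most $2^{m'}m^{O(1)}$. Keep one element of each $m'$-class. Then cut each $(-m')$-class that is larger than $2^{m'}$ down to that size. These two steps lose a factor $m^{O(1)}$ and produce $A'$. ∎

*Proof of Theorem 2.4.* We first construct, for each power of two $m$, a list $\mathcal G_m$ of linear maps $\mathbb F_2^{2m}\to\mathbb F_2^m$ such that
$$\sum_{h\in\mathcal G_m}|h(A)|\ge|A|/L(m)\qquad\text{whenever }|A|\le2^m .\tag{7}$$
For bounded $m$, any single map works with $L(m)=2^m$.

For large $m$, apply a map from Proposition 6.1. Then output the first $m-m'$ coordinates, followed by the image of the next $2m'$ coordinates under a member of $\mathcal G_{m'}$. Let $\mathcal G_m$ consist of all such compositions.

Suppose $|A|\ge2^{m-1}$, and take the map and the subset $A'$ given by the proposition. Each $(-m')$-class of $A'$ has at most $2^{m'}$ elements and projects injectively to the middle $2m'$ coordinates. Apply (7) for $m'$ to each class and sum. This proves (7) for $A$ with $L(m)=m^{O(1)}L(m')$.

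For a smaller nonempty $A$, take $\lfloor2^m/|A|\rfloor$ disjoint translates of $A$. They can be chosen greedily, since fewer than $2^{2m}$ shifts are excluded at each step. Their union has size between $2^{m-1}$ and $2^m$, and each translate has an image of size $|h(A)|$. So (7) for the union implies (7) for $A$.

We also have $|\mathcal G_m|\le m^{O(1)}|\mathcal G_{m'}|$. Along the recursion the values of $\log m$ decrease geometrically, and their sum is at most $32\log m$. Hence $L(m)$, $|\mathcal G_m|$ and the construction time are all polynomial in $m$.

For general $d$ and $\kappa$, choose a power of two $m$ with $d\le m<2d$. Embed $W\oplus\mathbb F_2^d$ in $\mathbb F_2^{2m}$, where $\dim W=m-\kappa$. For $h\in\mathcal G_m$, choose a subspace $W_h\supseteq h(W)$ of dimension $m-\kappa$. Let
$$h_*:\mathbb F_2^d\to\mathbb F_2^m/W_h\cong\mathbb F_2^\kappa$$
be the induced map. For $A\subseteq\mathbb F_2^d$ we have $|h(W\oplus A)|\le2^{m-\kappa}|h_*(A)|$. If $|A|\le2^\kappa$, then (7) gives some $h$ with $|h_*(A)|\ge|A|/(L(m)|\mathcal G_m|)$. For larger $A$, pass to a subset of size $2^\kappa$. The maps $h_*$ form $\mathcal H_B$. ∎

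## 7 Open Problems and Future Direction

The main question left is the analogue of Theorem 2.1 over $\mathbb Z_n$. Our schedule applies invertible maps to many separate windows of digits, and these are not homomorphisms of a cyclic group.

Over $\mathbb F_2^d$, the $k^{3/2}$ term in Theorem 2.2 comes only from subtracting the current estimate from the bucket values. We do not know how to remove it.

Finally, Theorem 2.4 promises one good hash function per set. Making most of them good, as a lossless condenser requires, would need a way to recover from a bad seed in the central window.

## A Proof of the Entropy Inequality

Enlarge the family of Theorem 4.2 so that it is closed under transposition, and add $E_0=I$. If $E_iW\subseteq V$ for all $i$, then also $E_iV^\perp\subseteq W^\perp$ for all $i$. One of $W$ and $V^\perp$ has dimension at most $w/2$, so
$$\dim V-\dim W\ge\alpha\min(\dim W,\ w-\dim V).\tag{8}$$
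Let $\Pi$ consist of the following maps $\mathbb F_2^w\times\mathbb F_2^w\to\mathbb F_2^w$:
$$\mathsf a(a,b)=a,\qquad\mathsf b(a,b)=b,\qquad\mathsf s_i(a,b)=a+E_ib .$$

**Lemma A.1.** *There is a constant $0<c_1\le1/2$ such that every nonempty $F\subseteq\mathbb F_2^{2w}$ satisfies*
$$\max_{\pi\in\Pi}\log|\pi(F)|\ge\tfrac12\log|F|+c_1\phi(\log|F|)-1 .$$

*Proof.* Let $|F|=L^2$ and $K=\max(2,\max_\pi|\pi(F)|/L)$. Since $\max_\pi|\pi(F)|\ge L$, it suffices to show $\log K=\Omega(\phi(\log|F|))$. The notation $\lesssim$ and $\gtrsim$ hides factors $K^{O(1)}$.

View $F$ as a bipartite graph, and delete the left vertices of degree less than $L/(2K)$. The remaining graph has at least $L^2/2$ edges, and both of its sides have size between $L/(2K)$ and $KL$. Its edge sums lie in $\mathsf s_0(F)$.

Theorem 4.3(a) gives $X'$ and $Y'$ of size $\gtrsim L$ with $|X'+Y'|\lesssim L$. By Ruzsa's triangle inequality, $|X'+X'|\le|X'+Y'|^2/|Y'|\lesssim|X'|$. Theorem 4.3(b) then gives a subspace $V$ with $|V|\le KL$ and a coset $a_0+V$ containing $\gtrsim L$ points of $X'$.

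This coset is incident to $\gtrsim L^2$ edges. There are at most $KL$ right vertices, and each has at most $KL$ neighbours. So there is a set $Y_1$ of $\gtrsim L$ right vertices, each with $\gtrsim L$ neighbours in $a_0+V$.

For $b\in Y_1$, the coset $a_0+E_ib+V$ contains $\gtrsim L$ points of $\mathsf s_i(F)$. Hence $E_ib\bmod V$ takes $\lesssim1$ values on $Y_1$. The number of maps $E_i$ is constant, so all these values are constant on some $Y_2\subseteq Y_1$ of size $\gtrsim L$.

Let $W$ be the span of $Y_2+Y_2$. Then $E_iW\subseteq V$ for all $i$, and
$$\dim W\ge\log L-O(\log K),\qquad\dim V\le\log L+\log K .$$
Now (8) gives $\log K=\Omega(\min(\log L,\,w-\log L))$. ∎

*Proof of Lemma 4.4.* Each of the pairs $(\mathsf a,\mathsf b)$, $(\mathsf a,\mathsf s_0)$ and $(\mathsf b,\mathsf s_i)$, $i\ge0$, defines an invertible map. The maps $R_y$ are these pairs, taken in both orders.

For $\pi\in\Pi$ and $z$ in the support of $Z$, put
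$$\Delta_\pi(z)=-\log\Pr[\pi Z=\pi z]-\iota(z)/2 .$$
For a pair $(\pi,\pi')$ put $I_{\pi\pi'}=\Delta_\pi+\Delta_{\pi'}$. Then $\mathbb E_yH(\pi_yZ)-H(Z)/2$ is half the average of $\mathbb E\,I_{\pi\pi'}$ over the pairs.

Invertibility gives $\mathbb E\,2^{-I_{\pi\pi'}}\le1$. So the negative part of $I_{\pi\pi'}$ has mean at most $2$, and $\mathbb E|I_{\pi\pi'}|\le\mathbb E\,I_{\pi\pi'}+4$. Moreover,
$$2\Delta_{\mathsf b}=I_{\mathsf a\mathsf b}+I_{\mathsf b\mathsf s_0}-I_{\mathsf a\mathsf s_0},\qquad\Delta_\pi=I_{\mathsf b\pi}-\Delta_{\mathsf b}\quad(\pi\ne\mathsf b).$$
Thus $\max_\pi|\Delta_\pi|\le2\sum_{\rm pairs}|I_{\pi\pi'}|$. It therefore remains to prove
$$\mathbb E\max_\pi|\Delta_\pi|\ge\tfrac{c_1}2\,\mathbb E\,\phi(\iota(Z))-O(1).\tag{9}$$

For integers $0\le j\le2w$, let
$$F_j=\{z:\ j\le\iota(z)<j+1,\ \ \max_\pi\Delta_\pi(z)\le c_1\phi(j)/2\}.$$
For every $\pi$ we have $\log|\pi(F_j)|\le(j+1)/2+c_1\phi(j)/2$. If $F_j$ is nonempty, write $\log|F_j|=j+1-\ell$ with $\ell\ge0$. Since $\phi$ is 1-Lipschitz, Lemma A.1 gives $\ell\ge c_1\phi(j)/2-2$. Therefore
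$$\Pr[Z\in F_j]\le2^{1-\ell}\le8\cdot2^{-c_1\phi(j)/2},$$
and so $\sum_j\phi(j)\Pr[Z\in F_j]=O(1)$.

Outside $\bigcup_jF_j$ we have $\max_\pi|\Delta_\pi|\ge c_1(\phi(\iota)-1)/2$. This includes the case $\iota\ge2w+1$, where $\phi(\iota)<0$. Taking expectations proves (9). ∎
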